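# Degenerate Feedback Loops with Mutually Dependent Items and Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendations change the interests of the people who receive them. Jiang et al. (2019) proved that a self-reinforcing interest in a single, repeatedly served item diverges almost surely, and left dependent items and users open. We study the case where a response to one item spills over linearly to other interests, so that a recommender may try to play items off against each other. We give a necessary and sufficient condition on the spillovers for interests to diverge at a uniform linear speed under every adaptive recommender. The same condition characterizes almost sure divergence under all outside interventions of sublinear total size. It holds for every finite set of item embeddings, and for symmetric influence of any strength with nonzero principal minors. For directed cycles of influence we find the exact threshold and show that, beyond it, a recommender can prevent degeneracy.

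## Introduction

A recommender system and its user form a loop: the system acts on the user's interests, and those interests react. Jiang et al. (2019) call the interest sequence *strongly degenerate* if $\|\mu_t-\mu_0\|_2\to\infty$ almost surely. Their main result, Theorem 2 of that paper, concerns one item with dynamics $\mu_{t+1}=\mu_t+f(\mu_t,\xi_t)$ and i.i.d. noise $\xi_t$. Write $F(\mu,x)=\mathbb P(f(\mu,\xi)\le x)$. Their hypotheses are:

- $F$ is continuous at every $(\mu,0)$, and for some threshold $\mu_\circ$ we have $F(\mu,0)<1$ when $\mu\ge\mu_\circ$ and $F(\mu,0)>0$ when $\mu\le\mu_\circ$;
- the increments are bounded;
- the mean increment is above some $\epsilon>0$ for all large $\mu$, and below $-\epsilon$ for all very negative $\mu$.

They conclude that $\mu_t\to\infty$ or $\mu_t\to-\infty$ almost surely.

With finitely many independent items, this settles the matter for every recommender. With dependent items it does not, because serving one item can undo the effect of another. Two obstacles arise. First, the hypotheses allow an inward drift whenever the interest in the *served* item is moderate, and in several dimensions this happens on an unbounded set of states. Second, strong spillovers can let a recommender steer the interests toward the origin from arbitrarily far away, so no norm need drift outward.

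In this paper we extend the theorem to dependent items and users under an arbitrary recommender. We also obtain a linear speed with tail bounds, allow unbounded and history-dependent responses, and identify exactly which dependence structures admit such a result. We then evaluate the criterion in several families and draw consequences for system design.

## Related Work

Khritankov and Pilkevich (2021) add noise and random resets to the model of Jiang et al., keeping items independent. Kalimeris et al. (2021) study preference amplification for a matrix factorization recommender. Dean and Morgenstern (2022) and Lin et al. (2024) consider preferences on the unit sphere, and the latter prove polarization when recommendation probabilities are bounded below. We know of no earlier characterization of divergence for dependent items under all recommenders.

In one dimension, much finer drift criteria are known, along with escape rates for unbounded jumps (Lamperti 1960; Menshikov and Wade 2010; Denisov, Korshunov, and Wachtel 2016). We claim nothing new for a single item. Peres, Popov, and Sousi (2013) study walks that choose adaptively among centered step laws. Our use of fluid limits and multi-step drift follows the tradition of Fayolle, Malyshev, and Menshikov (1995) and Meyn (1995).

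Read backward in time, the paths in our criterion are trajectories of relaxed oblique projections. Vladimirov, Elsner, and Beyn (2000) relate convergence of matrix products to bounded trajectory length and to contracting norms. Kirchheim, Kopecká, and Müller (2009) and Güntürk and Thao (2019) give estimates for orthogonal projections, and Harks (2026) bounds an oblique relaxation method for coercive matrices. The deterministic bound we need for item embeddings is essentially contained in this literature. Our criterion also covers systems in which the products of projections are unbounded.

## Model

Let $\mathcal M$ be a finite set of items. Each item $a$ has vectors $w_a,v_a\in\mathbb R^d$ with $\langle w_a,v_a\rangle=1$. Interests are read from a state $u_t\in\mathbb R^d$, which moves when item $a_t$ is served:

$$\mu_t(a)=\langle w_a,u_t\rangle,\qquad u_{t+1}=u_t+\Delta_t v_{a_t}+\zeta_t. \tag{1}$$

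The *response* $\Delta_t$ is the resulting change of interest in the served item. The *intervention* $\zeta_t$ is an arbitrary outside change of state, and may be zero. Norms are Euclidean. For $S\subseteq\mathcal M$ put

$$E_S=\operatorname{span}\{v_a:a\in S\},\qquad N_S=\{u:\langle w_a,u\rangle=0\text{ for all }a\in S\}.$$

We assume throughout that the $w_a$ span $\mathbb R^d$ and that

$$\dim E_S\le\dim\operatorname{span}\{w_a:a\in S\}\quad\text{for all }S. \tag{2}$$

Both assumptions hold in our two main examples.

**Network Model.** Here $\mathcal M=\{1,\dots,d\}$, $w_a=e_a$ and $v_a=Ae_a$, where $A$ is any real matrix with unit diagonal. A response to $a$ changes interest $b$ by $A_{ba}\Delta_t$. Taking $\mathcal M$ to consist of user–item pairs covers users who influence each other. Each interest is measured from its own threshold $\mu_\circ$.

**Embedding Model.** Here $w_a=v_a$ are unit vectors spanning $\mathbb R^d$, and $u_t$ is the user's embedding. There may be many more items than dimensions.

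**Recommender and Responses.** We require only that $u_t,a_t$ be $\mathcal F_t$-measurable and $\Delta_t,\zeta_t$ be $\mathcal F_{t+1}$-measurable for some filtration. The recommender may therefore randomize and may know the true interests. Write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$, and let $x_t=\mu_t(a_t)$. A *process* is a solution of (1) such that, for constants $p\in(1,2]$ and $c,\epsilon,B,\eta>0$:

- **(R1)** $\mathbb E_t|\Delta_t|^p\le c^p$;
- **(R2)** $\operatorname{sgn}(x_t)\,\mathbb E_t\Delta_t\ge\epsilon$ whenever $|x_t|>B$;
- **(R3)** $\mathbb P_t(x_t\Delta_t\ge0,\ |\Delta_t|\ge\eta)\ge\eta$.

These conditions hold if $\Delta_t=f_{a_t}(x_t,\xi_t)$ and each $f_a$ satisfies the hypotheses of Jiang et al. with $\mu_\circ=0$ (see Appendix A).

## Coupled Interest Dynamics – Echo Chamber

A step from $u$ to $u+sv_a$ is *reinforcing* if $s\langle w_a,u\rangle\ge0$, and its *length* is $|s|$. A *reinforcing path* is a finite succession of such steps. Let $\Gamma$ be the least constant such that every reinforcing path $z_0,\dots,z_n$ satisfies

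$$\text{total length}\le\Gamma\,\|z_n-z_0\|,$$

with $\Gamma=\infty$ if there is none. This quantity depends only on the vectors $w_a,v_a$. All proofs are in the appendices.

**Theorem 1 (strong degeneracy).** *The following are equivalent.*

*(a) $\Gamma<\infty$.*

*(b) Every process with $\sum_{j<t}\|\zeta_j\|=o(t)$ almost surely is strongly degenerate.*

*(c) For each choice of $p,c,\epsilon,B,\eta$ there are $\rho,C>0$ such that, for every process with these constants and every $T\ge1$,*

$$\mathbb P\Big(\exists\, t\ge T:\ \|\mu_t-\mu_0\|+\sum_{j<t}\|\zeta_j\|\le\rho t\Big)\le CT^{1-p}. \tag{3}$$

*(d) Statement (c) holds for processes with $\zeta\equiv0$.*

*If (a) holds and $|\Delta_t|\le c$, the right side of (3) can be replaced by $Ce^{-T/C}$.*

The constants do not depend on the recommender or on the initial state. Without interventions, (3) gives $\liminf_t\|\mu_t-\mu_0\|/t\ge\rho$ almost surely. For a single item with $w_a=v_a=1$ we have $\Gamma=1$, which recovers the theorem of Jiang et al.

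Informally, $\Gamma<\infty$ says that reinforcement cannot be made to run in an approximate circle. The theorem shows that such circles are the only obstruction. Neither noise nor the inward drift allowed at moderate interest gives the recommender another way out. The next two results evaluate the criterion.

**Theorem 2 (reciprocal influence).** *Suppose $w_a=\kappa_aQv_a$ for a symmetric matrix $Q$ and numbers $\kappa_a>0$. Then $\Gamma<\infty$ if and only if $E_S\cap N_S=\{0\}$ for all $S$. In particular:*

1. *$\Gamma<\infty$ in every embedding model.*
2. *In a network model with symmetric $A$, we have $\Gamma<\infty$ if and only if all principal minors of $A$ are nonzero.*

The second case includes almost every symmetric matrix with unit diagonal, however large its entries. For example, take two items with $A_{12}=A_{21}=2$. Alternating unit reinforcing steps carry $(R,-R)$ almost to the origin for any large $R$. Nevertheless every recommender ends in linear divergence.

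Call a network a *directed cycle* if $d\ge2$ and its nonzero off-diagonal entries are exactly $A_{21},A_{32},\dots,A_{d,d-1},A_{1d}$. Their product is the *gain* $g$.

**Theorem 3 (directed influence).** *In the network model, $\Gamma<\infty$ if the entrywise absolute value of $A-I$ has spectral radius below $1$. For a directed cycle,*

$$\Gamma<\infty\iff\begin{cases}g>-1\text{ and }g\ne1,& d=2,\\ |g|<1,& d\ge3.\end{cases}$$

## System Design Role – Containment

**Size of Interventions.** When $\Gamma<\infty$, no choice of model accuracy, exploration or diversification within the pool reduces the speed below $\rho$. An outside mechanism that keeps interests bounded, such as resetting them, must move the state by at least $\rho$ per round in the long-run average.

**Model Error.** Suppose $\Gamma<\infty$, $|\Delta_t|\le c$, and the true spillover in each round differs from $v_{a_t}$ by at most $\delta<\rho/c$. Absorbing the error into $\zeta_t$ shows that the speed is at least $\rho-c\delta$. The error may be nonlinear or time-varying.

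**Choice of Items.** Beyond the thresholds of Theorem 3, the choice of items can be enough to prevent degeneracy.

**Theorem 4 (containment).** *Consider a directed cycle with $\zeta\equiv0$.*

1. *Suppose $g<-1$, or $d\ge3$ and $g>1$. There are responses satisfying the hypotheses of Jiang et al., an initial state and a recommender such that every item is served infinitely often and $\mu_t$ is periodic.*
2. *Suppose $d=2$ and $g<-1$. There is a recommender, depending only on $A$ and the current interests, with the following property. For every fixed initial state and all uniformly bounded responses satisfying (R2), we have $\sup_t\mathbb E e^{\kappa\|\mu_t\|}<\infty$ for some $\kappa>0$. In particular, $\liminf_t\|\mu_t\|<\infty$ almost surely.*

For independent self-reinforcing items, degeneracy can be avoided only by serving each item finitely often. Theorem 4 shows that dependence can remove this need for a growing pool.

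## Conclusion

We extended the strong degeneracy theorem to dependent items and users. One geometric quantity decides whether degeneracy has a uniform linear speed and whether it survives sublinear interventions. We determined when this quantity is finite for reciprocal influence and for directed cycles.

The analysis has limitations. Spillovers are linear up to a small error, and one item is served per round. The speed $\rho$ comes from compactness and is not explicit. Finally, when $\Gamma=\infty$, Theorem 1 does not decide whether processes without interventions may still all diverge non-uniformly. Theorem 4 rules this out only for the cycles it covers.

## Appendix A: Proof of the Main Theorem

Write $\bar v=\max_a\|v_a\|$ and $\bar w=\max_a\|w_a\|$. Enlarging $c$, we assume $c\ge\max(\epsilon,\eta)$. The constant $C$ may change from line to line. It depends only on the item vectors and the constants in (R1)–(R3).

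### Preliminaries

*The hypotheses of Jiang et al. imply (R1)–(R3).* Only (R3) needs an argument. Continuity of $F$ and compactness give $\eta>0$ with $1-F(x,\eta)\ge\eta$ on $[0,B]$ and $F(x,-\eta)\ge\eta$ on $[-B,0]$. For $|x_t|>B$, (R2) and $|\Delta_t|\le c$ give $\mathbb P_t(\operatorname{sgn}(x_t)\Delta_t\ge\epsilon/2)\ge\epsilon/(2c)$. Decrease $\eta$ accordingly.

*Martingale bounds.* Let $H_k$ be a martingale in $\mathbb R$ or $\mathbb R^d$ with $H_0=0$, whose increments have $p$th moment at most $m$. Burkholder's (1973) inequality bounds $\mathbb E\max_{k\le n}\|H_k\|^p$ by $C\,\mathbb E(\sum_{k\le n}\|H_k-H_{k-1}\|^2)^{p/2}$. Since $p\le2$, we obtain, for $r\ge1$,

$$\mathbb E\max_{k\le n}\|H_k\|^p\le Cmn,\qquad \mathbb P(\exists k:\|H_k\|\ge r+k/4)\le Cmr^{1-p}. \tag{4}$$

The second bound follows from the first by Markov's inequality on the ranges $k\le r$ and $2^ir<k\le2^{i+1}r$, $i\ge0$. We also use (4) conditionally.

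*Steps as projections.* A reinforcing step of item $a$ that ends at $z$ starts at $Pz$, where $P=I-\theta v_aw_a^\top$ and $\theta\in[0,1]$. Indeed, take $\theta=s/\langle w_a,z\rangle$, or $\theta=0$ if $s=0$. Conversely, for every $z$ and $\theta\in[0,1]$, the step $Pz\to z$ is reinforcing and has length $\theta|\langle w_a,z\rangle|$.

Call a path *strict* if $s\langle w_a,u\rangle>0$ at the start $u$ of each step. After deleting null steps, any reinforcing path of positive length is a limit of strict ones: fix its endpoint and move each $\theta$ slightly into $(0,1)$.

### A Potential

**Lemma 5 (potential).** *$\Gamma<\infty$ if and only if there is a Lipschitz function $V$ with*

$$V(u+sv_a)\ge V(u)+|s|\quad\text{whenever }s\langle w_a,u\rangle\ge0. \tag{5}$$

*In that case $V$ can be taken $\Gamma$-Lipschitz and positively homogeneous of degree one.*

*Proof.* Summing (5) along a path proves the "if" part. Now let $\Gamma<\infty$. Consider any reinforcing steps $P_jz_j\to z_j$, $1\le j\le n$, which need not join up. For $\mathbf z=(z_1,\dots,z_n)$ define, with cyclic indices,

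$$\ell(\mathbf z)=\sum_j\theta_j|\langle w_{a_j},z_j\rangle|,\qquad (G\mathbf z)_j=P_{j+1}z_{j+1}-z_j.$$

We claim that

$$\ell(\mathbf z)\le\Gamma\sum_j\|(G\mathbf z)_j\|. \tag{6}$$

By inserting null steps we may assume that every item occurs. By continuity we may then assume that every $\theta_j$ is positive.

If $G\mathbf z$ has at most one nonzero component, a cyclic shift of the steps is a reinforcing path, and (6) holds by the definition of $\Gamma$. In particular, $G\mathbf z=0$ implies $\ell(\mathbf z)=0$. The $z_j$ are then all equal and orthogonal to every $w_a$, so $\mathbf z=0$. Thus the linear map $G$ is invertible. Any $\mathbf z$ is therefore a sum $\sum_j\mathbf z^{(j)}$, where $G\mathbf z^{(j)}$ retains only the $j$th component of $G\mathbf z$. Since $\ell$ is a seminorm, (6) follows.

We now use the standard construction of a storage function (Willems 1972). Let $V(u)$ be the supremum, over finite lists of reinforcing steps $y_j\to z_j$, of

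$$\text{total length}-\Gamma\Big(\|y_1\|+\sum_{j<n}\|y_{j+1}-z_j\|+\|u-z_n\|\Big).$$

By (6) and the triangle inequality, $V(u)\le\Gamma\|u\|$. The function $V$ is $\Gamma$-Lipschitz, being a finite supremum of such functions, and it is homogeneous by scaling. Appending the step $u\to u+sv_a$ to a list proves (5). ∎

In Lemmas 6–8, $\Gamma<\infty$ and $V$ is this potential. Put $\Phi_S=\sum_{a\in S}v_aw_a^\top$.

**Lemma 6 (simultaneous steps).** *(i) Let $z=\sum_as_av_a$. If $s_a\langle w_a,\cdot\rangle>0$ on the segment $[u,u+z]$ for every $a$ with $s_a\ne0$, then $V(u+z)-V(u)\ge\sum_a|s_a|$.*

*(ii) For every $S$, the map $\Phi_S$ has kernel $N_S$ and range $E_S$, and $E_S\cap N_S=\{0\}$.*

*Proof.* (i) Make $n$ rounds, each containing one step $s_av_a/n$ for every $a$. This path stays within $O(1/n)$ of the segment, so it is reinforcing for large $n$.

(ii) Suppose $z=\Phi_Sy$ lies in $N_S$. Put $s_a=\langle w_a,y\rangle$ for $a\in S$ and $s_a=0$ otherwise. For $\tau>0$, apply (i) from $\tau y$ to $\tau y+z$. Apply it again, with coefficients $-s_a$, from $z-\tau y$ to $-\tau y$. Adding and letting $\tau\to0$ gives $0\ge2\sum_a|s_a|$. Hence $y\in N_S$ and $z=0$.

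In particular $\ker\Phi_S=N_S$. By (2), the range of $\Phi_S$ is all of $E_S$. The preceding paragraph then gives $E_S\cap N_S=\{0\}$. ∎

**Lemma 7 (approximate paths).** *For every $\gamma>0$ there is $\beta\in(0,1)$ with the following property. Let*

$$z(r)=z(0)+\int_0^r\sum_as_a(r')v_a\,dr',\qquad 0\le r\le1,$$

*with measurable $s_a$ and $|s_a|\le c$. Suppose $s_a(r)\langle w_a,z(r)\rangle\ge0$ whenever $|\langle w_a,z(r)\rangle|>\beta$. Suppose also that some item $b$ has $|\langle w_b,z(r)\rangle|\ge1$ for all $r$. Then*

$$V(z(1))-V(z(0))\ge\int_0^1|s_b|-\gamma.$$

*Proof. Exact case.* Suppose that $s_a\langle w_a,z\rangle\ge0$ almost everywhere for all $a$, and that $\langle w_b,z\rangle$ never vanishes. We prove the bound with $\gamma=0$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So at almost every $r$ the sign conditions hold, $V\circ z$ is differentiable, and $\dot z=\sum_as_av_a\in N_S$, where $S=\{a:\langle w_a,z(r)\rangle=0\}$. Fix such an $r$.

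By Lemma 6(ii), $\sum_{a\in S}s_av_a=\Phi_Sy$ for some $y$. Replace $s_a$ by $\langle w_a,y\rangle$ for $a\in S$, which leaves $\dot z$ and $s_b$ unchanged. For small $h,\tau>0$, Lemma 6(i) applies from $z(r)+\tau y$ to $z(r)+\tau y+h\dot z$. Letting $\tau\to0$ gives $V(z(r)+h\dot z)-V(z(r))\ge h|s_b|$. As $V$ is Lipschitz, $(V\circ z)'(r)\ge|s_b(r)|$. Integrate over $r$.

*General case.* Suppose there are counterexamples $z^n,s^n$ with $\beta_n\to0$. Pass to a subsequence on which $b$ is fixed, $s^n\to s$ weak-* in $L^\infty$, and each $\langle w_a,z^n(0)\rangle$ converges in $[-\infty,\infty]$. Let $S$ be the set of items with finite limits. Write $z^n(0)=y^n+k^n$ with $y^n\in N_S^\perp$ and $k^n\in N_S$. Then $y^n$ converges to some $y$. Define

$$\tilde z^n(r)=k^n+y+\int_0^r\sum_as_av_a,$$

so that $\sup_r\|\tilde z^n(r)-z^n(r)\|\to0$.

For $a\in S$, the function $\langle w_a,\tilde z^n\rangle$ does not depend on $n$. On the set where it exceeds a given positive number, $s^n_a\ge0$ for all large $n$, so $s_a\ge0$ almost everywhere there. Negative values are treated in the same way. For $a\notin S$, the functions $s_a^n$ and $\langle w_a,\tilde z^n\rangle$ eventually have the weak sign of the infinite limit, and hence so does $s_a$.

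The exact case therefore applies to $\tilde z^n$ for large $n$. Also, each $s_b^n$ has constant weak sign, so $\int|s_b^n|=|\int s_b^n|\to|\int s_b|$. Thus $V(z^n(1))-V(z^n(0))\ge\int|s_b^n|-o(1)$, a contradiction. ∎

### Uniform Drift

A time shift of a process is again a process. We can also *continue a process rigidly* from a stopping time: from then on, serve one fixed item, set $\zeta_t=0$, and take $\Delta_t=c$ if $x_t\ge0$ and $\Delta_t=-c$ otherwise. This preserves (R1)–(R3).

Put $J=\Gamma(c\bar v+1)$. When $\|\zeta_t\|\le1$, this bounds the conditional $L^p$ norm of $V(u_{t+1})-V(u_t)$.

**Lemma 8 (uniform drift).** *For every nonempty $S\subseteq\mathcal M$ there is an integer $n_S\ge1$ such that*

$$\mathbb E_0[V(u_{n_S})-V(u_0)]\ge1$$

*for every process that serves only items of $S$ and has $\|\zeta_t\|\le1/n_S$ for all $t$.*

*Proof.* We use induction on $|S|$.

**Step 1: some interest in $S$ is large.** Fix $b\in S$. Consider a process that serves only $S$ and has $\|\zeta_t\|\le1/n$, on the event $|\mu_0(b)|\ge n(1+c\bar v\bar w)$. Let $\nu$ count the times $b$ is served in the first $n$ rounds, and put $D=\mathbb E_0[V(u_n)-V(u_0)]$. We first show that, uniformly over such processes,

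$$D\ge\epsilon\,\mathbb E_0\nu-o(n). \tag{7}$$

Let $\bar\Delta_t=\mathbb E_t\Delta_t$ and

$$M=\max_{t\le n}\Big\|u_t-u_0-\sum_{j<t}\bar\Delta_jv_{a_j}\Big\|.$$

The vector inside is a martingale plus a term of norm at most $1$, so $\mathbb E_0M\le Cn^{1/p}$ by (4). Define $z$ as in Lemma 7, with $z(0)=u_0/n$ and $s_a(r)=\bar\Delta_t\mathbf 1\{a_t=a\}$ for $t=\lfloor nr\rfloor$. Then $\|nz(r)-u_t\|\le M+c\bar v$ and $|\langle w_b,z(r)\rangle|\ge1$.

Fix $\gamma>0$, take $\beta$ from Lemma 7, and let $\mathcal G$ be the event $\bar w(M+c\bar v)+B\le\beta n$. On $\mathcal G$, if $|\langle w_a,z(r)\rangle|>\beta$, then $\mu_t(a)$ has the same sign and has modulus above $B$. By (R2), Lemma 7 applies and $n\int|s_b|\ge\epsilon\nu$. Off $\mathcal G$ we still have $V(z(1))-V(z(0))\ge-J$ and $\nu\le n$. Homogeneity of $V$ now gives

$$D\ge\epsilon\,\mathbb E_0\nu-\gamma n-(J+\epsilon)n\,\mathbb P_0(\mathcal G^c)-\Gamma\,\mathbb E_0M.$$

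Since $\mathbb P_0(\mathcal G^c)\to0$ uniformly and $\gamma$ is arbitrary, (7) follows.

If $S=\{b\}$, then $\nu=n$, so $D\ge1$ for large $n$. Otherwise let $m=n_{S\setminus\{b\}}$, and take $n$ to be a multiple of $m$. In each block of $m$ rounds, compare the process with its rigid continuation by an item of $S\setminus\{b\}$, started when $b$ is first chosen in the block. The induction hypothesis applies to the modified process. So the conditional expected gain of $V$ in the original block is at least $1-2mJ\pi$, where $\pi$ is the conditional probability that $b$ is served in it. Summing over blocks,

$$D\ge n/m-2mJ\,\mathbb E_0\nu. \tag{8}$$

Eliminating $\mathbb E_0\nu$ between (7) and (8) gives $(\epsilon+2mJ)D\ge\epsilon n/m-o(n)$.

We can therefore fix one $n$ that works for all $b\in S$. With $K=n(1+c\bar v\bar w)$, we have $D\ge1$ whenever $\max_{b\in S}|\mu_0(b)|\ge K$.

**Step 2: the remaining states are rarely visited.** Consider a process that serves only $S$ and has $\|\zeta_t\|\le1/(Ln)$, with the integer $L$ chosen below. Put $X_k=V(u_{kn})$. Call $k<L$ a *visit* if $\max_{b\in S}|\mu_{kn}(b)|<K$. The conditional drift of $X_k$ is at least $-nJ$ at visits and at least $1$ at other $k<L$.

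The states at two visits differ by a vector $e\in E_S$ plus a vector of norm at most $1$. Hence $\max_{b\in S}|\langle w_b,e\rangle|\le2K+\bar w$. By Lemma 6(ii), this maximum is a norm on $E_S$. So the values of $X$ at any two visits differ by at most a constant $R$ independent of $L$.

Choose $r\ge1$ so that the second bound in (4), with moment bound $(2nJ)^p$, is at most $1/2$. Choose an integer $h$ with $hn\eta-\Gamma\ge R+r$. Neither choice depends on $L$.

Suppose $k$ is a visit and $k+h<L$. By (R3), with conditional probability at least $\eta^{hn}$, the next $hn$ responses are all reinforcing and of size at least $\eta$. The interventions in these rounds have total size at most $1$, so (5) then gives $X_{k+h}\ge X_k+R+r$.

If in addition there is a first visit $k'\ge k+h$, then $X_{k'}-X_{k+h}\le-r$. The martingale part of this difference is therefore at most $-r-(k'-k-h)$. By (4), this has conditional probability at most $1/2$.

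Thus, given any visit $k$, with probability at least $\pi_0=\eta^{hn}/2$ there is no visit from $k+h$ onward. This is trivially true when $k+h\ge L$. Apply it to the first visit, then to the first visit at least $h$ later, and so on. The expected number of visits is at most $h/\pi_0$, and hence

$$\mathbb E_0[X_L-X_0]\ge L-(1+nJ)h/\pi_0.$$

Choose $L$ so that this is at least $1$, and set $n_S=Ln$. ∎

### Proof of Theorem 1

**(a) implies (c).** Let $n=n_{\mathcal M}$. Block $k$ consists of the rounds $kn\le t<(k+1)n$. Let $Z_k$ be the sum of $\|\zeta_t\|$ over the block. Let $\tau$ be its first round with $\|\zeta_t\|>1/n$, or $\infty$ if there is none.

Define $u'$ on this block by starting at $u_{kn}$, replacing $\zeta_\tau$ by zero, and continuing rigidly from the stopping time $\tau+1$. Lemma 8 applies to $u'$. Put

$$W_k=\sum_{\tau<t<(k+1)n}\big(|\Delta_t|-\mathbb E_t|\Delta_t|\big),\qquad Y_k=V(u'_{(k+1)n})-V(u_{kn})-\Gamma\bar vW_k.$$

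Since $\{\tau<t\}\in\mathcal F_t$, we have $\mathbb E_{kn}Y_k\ge1$ and $\mathbb E_{kn}|Y_k|^p\le C$. Moreover,

$$\|u_{(k+1)n}-u'_{(k+1)n}\|\le Z_k+\bar vW_k+2\bar vcn\,\mathbf 1\{\tau<\infty\},$$

and $\mathbf 1\{\tau<\infty\}\le nZ_k$. Therefore $V(u_{(k+1)n})-V(u_{kn})\ge Y_k-CZ_k$. For $t$ in block $k$ it follows that

$$\Gamma\|u_t-u_0\|+C\sum_{j<t}\|\zeta_j\|\ \ge\ \sum_{i<k}Y_i-\Gamma\bar v\sum_{j\in\text{block }k}|\Delta_j|. \tag{9}$$

Let $k_0\ge4$. By (4) with $r=k_0/4$, we have $\sum_{i<k}Y_i\ge k/2$ for all $k\ge k_0$, except with probability $Ck_0^{1-p}$. By Markov's inequality, the subtracted term in (9) is at most $k/4$ for all $k\ge k_0$, except with probability $C\sum_{k\ge k_0}k^{-p}\le Ck_0^{1-p}$.

Outside these events, the right side of (9) is at least $k/4\ge t/(8n)$. Since the $w_a$ span, $\|u_t-u_0\|\le C\|\mu_t-\mu_0\|$. Taking $k_0=\lfloor T/n\rfloor$ proves (3), with small $T$ covered by enlarging $C$.

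If $|\Delta_t|\le c$, then $Y_k$ and the subtracted term are bounded. Azuma's inequality gives $\mathbb P(\sum_{i<k}Y_i<k/2)\le e^{-k/C}$. Summing over $k\ge k_0$ yields the exponential bound.

**(c) implies (b) and (d).** Statement (d) is a special case. For (b), let $T\to\infty$ in (3).

**If $\Gamma=\infty$, then (b) and (d) fail.** Take $\Delta_t=\pm1$, with $+1$ having probability $\min\{1,\max\{0,(1+x_t)/2\}\}$. This response satisfies the hypotheses of Jiang et al. and equals $\operatorname{sgn}x_t$ when $|x_t|\ge1$.

For each $i\ge1$, some reinforcing path has length greater than $i$ times the distance between its endpoints. We may take it strict, and then perturb its step sizes $s_j$ to be rational. Scale it by a large integer so that the $s_j$ are integers, each step starts with $|\langle w_{a_j},\cdot\rangle|\ge1$, and the length $t_i$ is at least $i$. Call its starting point $z^{(i)}$.

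Start at $z^{(i)}$ and serve each $a_j$ in turn, $|s_j|$ times. The state follows the path surely, so $\|u_{t_i}-u_0\|<t_i/i$. For large $i$ this contradicts (d).

For (b), start at $z^{(1)}$ and proceed in stages. In stage $i$, traverse path $i$ a total of $n_i$ times, using the last intervention of each traversal to return to $z^{(i)}$. Then use two more rounds to move the state to $z^{(1)}$ and on to $z^{(i+1)}$. These two interventions have total size at most some $b_i$ independent of $n_i$. Choose $n_i\ge1$ with $n_it_i\ge ib_i$.

At every moment of stage $i$, the interventions made in that stage total at most $2/i$ times the time spent in it. Hence $\sum_{j<t}\|\zeta_j\|=o(t)$, while $\mu_t=\mu_0$ infinitely often. ∎

## Appendix B: More on Influence Structures

### Proof of Theorem 2

Necessity is Lemma 6(ii). For sufficiency we use induction on $d$. The matrix $Q$ is invertible because the $w_a$ span. Counting dimensions gives $\mathbb R^d=E_S\oplus N_S$ for every $S$.

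Call $S$ *thin* if $E_S\ne\mathbb R^d$. A nonempty thin $S$ defines a system on $E_S$, obtained by projecting each $w_a$, $a\in S$, orthogonally onto $E_S$. It satisfies the same hypotheses, with $Q$ compressed to $E_S$. By induction and Lemma 5 it has a potential. Composing with the projection onto $E_S$ along $N_S$ gives a Lipschitz function $V_S$ on $\mathbb R^d$ that satisfies (5) for $a\in S$. Set $V_\emptyset=0$. When $d=1$ only the empty set is thin, so no induction hypothesis is needed.

Choose $\alpha\in(0,1/2)$ so that $S(x)=\{a:|\langle w_a,x\rangle|\le2\alpha\bar w\}$ is thin for every unit vector $x$. This is possible because $\max_{a\in S}|\langle w_a,\cdot\rangle|$ is a norm whenever $S$ is not thin.

Regard paths as polygonal curves, whose steps may be subdivided. Along a reinforcing step of item $a$, the function $q(u)=\langle u,Qu\rangle$ increases at rate $2|\langle w_a,u\rangle|/\kappa_a$ per unit length.

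**Local length bound.** Consider a reinforcing path from a unit vector $x$ to $x'$ that stays within distance $\alpha$ of $x$. Items outside $S(x)$ have $|\langle w_a,\cdot\rangle|\ge\alpha\bar w$ along it. Their steps therefore have total length

$$\ell'\le C(q(x')-q(x))\le C\|x'-x\|.$$

Using $V_{S(x)}$, the remaining steps have total length at most $C(\|x'-x\|+\ell')$. Thus

$$\text{length}\le C\|x'-x\|. \tag{10}$$

**Local gain.** We claim that there is $\beta>0$ with $q(x')-q(x)\ge\beta$ whenever, in addition, $\|x'-x\|=\alpha$. Otherwise, take such paths with gains tending to zero. By (10), we can parametrize them on $[0,1]$ so that $\dot z^n=\sum_as_a^nv_a$ with uniformly bounded $s^n$. Along a subsequence, $z^n\to z$ uniformly and $s^n\to s$ weak-*, with $\dot z=\sum_as_av_a$.

Since $\int|s_a^n\langle w_a,z^n\rangle|\to0$, we get $s_a\langle w_a,z\rangle=0$ almost everywhere. So at almost every $r$, with $S=\{a:\langle w_a,z(r)\rangle=0\}$, we have $\dot z\in E_S$. As in Lemma 7, we also have $\dot z\in N_S$. Hence $\dot z=0$ almost everywhere, contradicting $\|z(1)-z(0)\|=\alpha$.

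By scaling, both local statements hold from any $x\ne0$, with radius $\alpha\|x\|$ and gain $\beta\|x\|^2$.

**Global bound.** It suffices to treat a strict path from $y_0$ to $y_*$. Such a path avoids the origin. Let $y_{i+1}$ be its first point after $y_i$ at distance $\alpha\|y_i\|$ from $y_i$. This produces finitely many points $y_0,\dots,y_k$. If $k=0$, then (10) applies, so assume $k\ge1$.

Put $\psi=\operatorname{sgn}(q)\sqrt{|q|}$, which is nondecreasing along the path. Both $|q(y_i)|$ and $|q(y_{i+1})|$ are at most $4\|Q\|\|y_i\|^2$. The local gain therefore gives

$$\psi(y_{i+1})-\psi(y_i)\ge\frac{\beta\|y_i\|}{4\sqrt{\|Q\|}}.$$

Applying (10) to each piece and using $\|y_k\|\le2\|y_{k-1}\|$,

$$\text{length}\le C\sum_{i<k}\|y_i\|\le C\big(\psi(y_*)-\psi(y_0)\big)\le C(\|y_0\|+\|y_*\|).$$

Let $D=\|y_*-y_0\|$. Since $k\ge1$,

$$\beta\|y_0\|^2\le q(y_*)-q(y_0)\le\|Q\|\,D\,(2\|y_0\|+D).$$

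Thus $\|y_0\|\le CD$, and the length is at most $CD$. This proves $\Gamma<\infty$.

**The two special cases.** For embeddings, take $Q=I$ and note that $N_S=E_S^\perp$. For symmetric $A$ with nonzero principal minors, take $Q=A^{-1}$. An element of $E_S\cap N_S$ has the form $Ay$, with $y$ supported on $S$ and $A_{SS}y_S=0$, so it is zero.

Conversely, suppose $\Gamma<\infty$, $y$ is supported on $S$ and $A_{SS}y_S=0$. Then $\Phi_Sy=Ay\in E_S\cap N_S$. Lemma 6(ii) gives $y\in N_S$, so $y=0$. ∎

### Proof of Theorem 3

The first claim uses the classical weighted-norm argument for chaotic relaxation (Chazan and Miranker 1969). Let $W$ be the entrywise absolute value of $A-I$, and put $\omega=\sum_{k\ge0}(W^\top)^k\mathbf 1$. Then $\omega_a-\sum_{b\ne a}\omega_b|A_{ba}|=1$, so $V(u)=\sum_a\omega_a|u_a|$ satisfies (5). For a cycle, the spectral radius of $W$ is $|g|^{1/d}$. This settles $|g|<1$.

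Rescaling interests by nonzero factors conjugates $A$ by a diagonal matrix. It preserves finiteness of $\Gamma$ and, up to constants, all hypotheses on responses. Put $\lambda=|g|^{1/d}$ and $\sigma=\operatorname{sgn}g$. We may therefore assume that

$$(Ay)_a=y_a+\lambda y_{a-1},\qquad\text{where }y_0:=\sigma y_d.$$

For $d=2$ and $g>0$, this matrix is symmetric with determinant $1-g$, and Theorem 2 applies.

In the remaining cases $\lambda\ge1$, and either $\sigma=-1$ or $d\ge3$. Consider states $Ay$ with $y\in\{\pm1\}^d$, and call $a$ a *mismatch* if $y_a\ne y_{a-1}$. At a mismatch, $(Ay)_a=(\lambda-1)y_{a-1}$. Flipping $y_a$ is then a reinforcing step with $s=2y_{a-1}$. It changes the mismatch status of exactly $a$ and its cyclic successor.

If $\sigma=-1$, the number of mismatches is odd, so a flip is always available. If $\sigma=1$ and $d\ge3$, start with exactly two mismatches. One of them is followed by a non-mismatch, and flipping it again leaves exactly two. In both cases we can continue forever within a finite set of states. This yields a closed reinforcing path of positive length, so $\Gamma=\infty$. ∎

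### Proof of Theorem 4

We keep the normalization above, now with $\lambda>1$.

**Part 1.** Take $\Delta_t=\pm2$. Let the probability of $+2$ be $0$ for $x_t\le1-\lambda$, be $1$ for $x_t\ge\lambda-1$, and be linear in between. This response satisfies the hypotheses of Jiang et al. Serving the items of the closed path above in order, repeatedly, makes the state follow that path surely. Between two flips of an item, its predecessor must flip. So every item occurs on the path.

**Part 2.** After relabeling, $v_1=(1,-\lambda)$ and $v_2=(\lambda,1)$. Let $\phi=\arctan(1/\lambda)$. Then

$$\int_0^{\pi/2}\tan(\phi-\vartheta)\,d\vartheta=-\log\lambda<0.$$

So there is a smooth $\pi/2$-periodic function of mean zero that strictly exceeds $\tan(\phi-\vartheta)$ on $[0,\pi/2]$. Let $h$ be a primitive of it, which is also periodic. In polar coordinates define $U=re^{h(\vartheta)}$. On $[0,\pi/2]$,

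$$\langle\nabla U,v_1\rangle=\|v_1\|\,e^{h(\vartheta)}\cos(\phi-\vartheta)\,\big(\tan(\phi-\vartheta)-h'(\vartheta)\big)<0.$$

By continuity, there are $\alpha\in(0,\pi/4)$ and $\gamma>0$ with $\langle\nabla U,v_1\rangle\le-\gamma$ on the sector $-\alpha\le\vartheta<\pi/2-\alpha$. On this sector $\mu(1)\ge\|\mu\|\sin\alpha$.

Serve item 1 on this sector and on its opposite, and serve item 2 elsewhere. A quarter turn preserves $U$, maps $(e_1,v_1)$ to $(e_2,v_2)$, and maps $(e_2,v_2)$ to $(-e_1,-v_1)$. Hence at every nonzero state,

$$|x_t|\ge\|\mu_t\|\sin\alpha,\qquad \operatorname{sgn}(x_t)\,\langle\nabla U(\mu_t),v_{a_t}\rangle\le-\gamma.$$

The Hessian of $U$ is $O(1/r)$ and the responses are bounded. By (R2) and Taylor's formula, $U(\mu_t)$ has conditional drift at most $-\gamma\epsilon/2$ outside a ball. Its increments are bounded because $U$ is Lipschitz.

As in Hajek (1982), the inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives, for small $\kappa>0$,

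$$\mathbb E_te^{\kappa U(\mu_{t+1})}\le(1-\kappa\gamma\epsilon/4)\,e^{\kappa U(\mu_t)}+C.$$

Iterating bounds $\mathbb Ee^{\kappa U(\mu_t)}$ uniformly in $t$. Since $U$ is comparable to the norm, the moment bound follows after decreasing $\kappa$. Fatou's lemma then gives $\liminf_t\|\mu_t\|<\infty$ almost surely. ∎
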